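# Consistent Incremental Learning: Polylogarithmic or Polynomial Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent incremental learner reads noise-free examples of a binary concept in arbitrary order and must always be able to reproduce every label it has seen. For every fixed concept class, we prove a dichotomy for the memory needed on the hardest $n$-point subset of its domain. Either $(\log n)^{O(1)}$ bits suffice deterministically, or $\Omega(\sqrt n)$ bits are necessary even with randomization. The second case occurs exactly when the class contains arbitrarily large copies of a pattern formed by containment decision lists with two nodes. We also determine when deterministic learners that merely collect cases are exponentially weaker. Hypotheses may lie outside the class, only the memory carried between examples is counted, and the exponent depends on the class.

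## 1 Introduction

Jantke [Jan93] distinguished two types of incremental learning. An **informationally incremental** learner cannot see past examples again, but may summarize them as it likes. An **operationally incremental** learner, in its case-based form, may only keep or discard the case at hand. He showed by particular classes that both restrictions cost learning power. For the first type this remains true when every hypothesis has to be consistent with the past (cf. [JB81]).

The present paper treats the general question behind those examples, in quantitative form. Which classes can be learned incrementally and consistently with little memory, and for which of them does the type of learner matter? A point of an $n$-point domain takes about $\log n$ bits to write down. So "little" should mean polynomial in $\log n$, however long the history is.

Earlier work settles particular classes. The closure algorithm learns intersection-closed classes of finite VC dimension from boundedly many stored examples (cf. [HSW90]), and Hanneke [Han24] characterized the classes that embed into such classes after relabelling. Chen, Papadimitriou and Peng [CPP22] constructed classes of constant VC dimension on which every learner needs memory linear in the number of tasks. They also showed that logarithmically many passes remove this difficulty. Learners confined to a given model class are studied in [KHD20], and bounded memory with independent random examples in [GLM20].

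The main result below is a converse to the lower bound of [CPP22]. Their simplest hard instance is, up to relabelling, the *only* obstruction. Every class that avoids it at some size has a deterministic, consistent, one-pass learner with polylogarithmic memory. In particular, if randomized learners manage a fixed class with $o(\sqrt n)$ bits, then deterministic learners manage it with $(\log n)^{O(1)}$ bits.

## 2 Consistent Incremental Learning

### 2.1 Two Types of Learners

Let $X$ be finite and let $\mathcal C\subseteq\{0,1\}^X$ be nonempty. A *history* is a finite sequence of examples $(x,c(x))$ of one concept $c\in\mathcal C$. The order is arbitrary and repetitions are allowed. A hypothesis is any function $X\to\{0,1\}$. A learner is *consistent* if, after every history, its hypothesis agrees with all examples of that history. We write $\log$ for the binary logarithm.

**Definition 1**

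An *informationally incremental learner with $s$ bits* has at most $2^s$ states, one of them initial. Its next state is a function of the current state and the current example. Its hypothesis is a function of the state.

A *randomized* learner is a probability distribution over such devices, whose updates may also depend on the position in the history. For every history, its final hypothesis must agree with the whole history with probability at least $2/3$.

**Definition 2**

An *operationally incremental learner* keeps a list of cases, initially empty. It either appends the current example or leaves the list unchanged. This decision is deterministic and may depend on the whole history. The hypothesis is a function of the list alone.

Definition 2 keeps the growing case base of [Jan93] and the permission to look back. It replaces the separately learned similarity measure by an arbitrary fixed rule for reading the list. In both definitions the learner may depend on $X$ and $\mathcal C$, and the computation between two examples is unrestricted.

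### 2.2 The Classification

**Definition 3**

A *grid of size $q$* in $\mathcal C$ consists of distinct points $x_{ij}$, a labelling $h$ of these points, and concepts $c_{ij}\in\mathcal C$, for $1\le i,j\le q$, such that

$$c_{ij}(x_{i'j'})\ne h(x_{i'j'})\quad\textbf{if and only if}\quad i'=i\text{ and }j'\ne j.$$

Thus $c_{ij}$ departs from $h$ on row $i$, with a single exception.

The *Littlestone dimension* is the supremum of the depths of complete binary trees of points in which every branch, read as a sequence of labelled examples, agrees with some concept [Lit88].

Now let $\mathcal C$ be a class over an infinite domain. Write $\mathbf{INF}(n)$ for the least number of bits, and $\mathbf{OP}(n)$ for the least number of cases, that suffice for consistent learning of each restriction of $\mathcal C$ to $n$ points.

**Theorem 1**

*Exactly one of the following holds. The implied constants depend only on $\mathcal C$.*

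1. *Grids have bounded size and the Littlestone dimension is finite. Then $\mathbf{INF}(n)=O(\log n)$ and $\mathbf{OP}(n)=O(1)$.*
2. *Grids have bounded size and the Littlestone dimension is infinite. Then $\mathbf{INF}(n)\le(\log n)^{O(1)}$ and $\mathbf{OP}(n)=\Omega(\sqrt n)$.*
3. *There are grids of every size. Then $\mathbf{INF}(n)=\Omega(\sqrt n)$, even for randomized learners, and $\mathbf{OP}(n)=\Omega(\sqrt n)$.*

Linear subspaces of $\mathbb R^d$ are of the first kind, and axis-parallel boxes in $\mathbb R^d$ are of the second.

Containment decision lists with two nodes are of the third kind. Let $e(i)$ be a fixed-length binary code of $i$, with $0$ written as $ba$ and $1$ as $bb$. Put $x_{ij}=aa\,e(i)\,e(j)$. Among these words, the list $[(x_{ij},0),(aa\,e(i),1)]$ accepts exactly row $i$ without $x_{ij}$. Unions of two intervals are also of the third kind, with the rows placed side by side.

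### 2.3 Classical Results

We use the minimax theorem, Ramsey's theorem, and the following facts.

- **(F1)** A class on $n$ points that shatters no $d$ points has at most $(n+1)^d$ concepts [Sau72].
- **(F2)** A class of Littlestone dimension $L$ has a prediction rule that depends only on the list of its own past mistakes and errs at most $L$ times on any history. Moreover, $L\le\log|\mathcal C|$ [Lit88].
- **(F3)** Say that a class has $d$ *thresholds* if there are $c_1,\dots,c_d$ and $x_1,\dots,x_d$ with $c_i(x_j)=1$ exactly when $i\le j$. Then its Littlestone dimension is at least $\lfloor\log d\rfloor$. Conversely, Littlestone dimension at least $d$ yields $\lfloor\log d\rfloor$ thresholds (Shelah and Hodges, cf. [ALMM19]).
- **(F4)** Given a distribution and $r$ events, there is a sequence of $\lceil\alpha^{-2}\ln 2r\rceil$ outcomes in which the frequency of each event is within $\alpha$ of its probability. This follows from Hoeffding's inequality and a union bound.

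The next theorem is essentially due to [CPP22]. A short proof is included for completeness.

**Theorem 2**

*If $\mathcal C$ has a grid of even size $q\ge40$, every randomized learner needs more than $q/20$ bits, already on histories of length $3q/2$.*

*Proof:* Choose $j_1,\dots,j_q$ independently and uniformly. Present $x_{1j_1},\dots,x_{qj_q}$ labelled by $h$, and let $U$ be the resulting state. Choose a uniform row $i$ and a uniform set $F$ of $q/2$ columns avoiding $j_i$. Present the corresponding points of row $i$ with the labels opposite to $h$. This is a history of $c_{ij_i}$. It suffices to bound the success probability of a deterministic device with $s\le q/20$ bits.

By independence, the mutual informations $I(U;j_i)$ sum to at most $s$ bits. By Pinsker's inequality, replacing $j_i$ in the second part of the experiment by an independent uniform column $j$ changes all probabilities by at most $\sqrt{s\ln2/(2q)}<0.14$. After this replacement, $F$ is independent of $(U,i)$, and given $(U,i,F)$ the column $j$ is uniform outside $F$.

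Let $G$ be the set of columns of row $i$ on which the final hypothesis agrees with $h$. Success requires $j\in G$ and $F\cap G=\emptyset$. Success with $|G|\le q/10$ has probability at most $1/5$. By a union bound over final states, success with $|G|>q/10$ has probability at most $2^s2^{-q/10}\le1/4$. The total is below $2/3$. ∎

## 3 Informationally Incremental Learning without Grids

This chapter proves the main result.

**Theorem 3**

*Let $n,t\ge2$. Every class on $n$ points without a grid of size $t$ has a deterministic, consistent, informationally incremental learner with $(t^t\log n)^{O(t^2)}$ bits.*

A shattered set of $t^2$ points would yield a grid. Hence $\log|\mathcal C|\le t^2\log(n+1)$ by (F1).

### 3.1 Safe Containers

Fix a reference labelling $h$ of $X$, and identify each concept with the set of points where it differs from $h$.

**Definition 4**

A *crown* consists of a set $\Sigma\subseteq X$, its *core*, and concepts $(c_x)_{x\in\Sigma}$ with $c_x\cap\Sigma=\Sigma\setminus\{x\}$. Its size is $|\Sigma|$. A *row* $\rho$ is a crown of size $t$, and $W(\rho)$ denotes the union of its concepts.

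A pair $(P,T)$ of subsets of $X$ is *$M$-safe* if no crown of size $M$ has its core in $P$ and all its concepts disjoint from $T$. We call $P$ the *container* and $T$ the *certificate*.

Crowns are a form of the star sets studied in [Han24]. Every subset of a core, with its concepts, is again a crown. The absence of grids gives:

> **(G)** There are no $t$ rows such that the concepts of each miss the cores of all the others.

Indeed, the core of $\rho$ lies in $W(\rho)$, so such rows would have disjoint cores and form a grid.

A *cover procedure* for $h$ reads points whose label is given by $h$. It maintains a list of $M$-safe pairs. The certificates consist of points read, and the containers together contain all points read.

Cover procedures yield a learner as follows. Run the rule of (F2) and store its mistakes. They cut the history into at most $L+1$ epochs. Within an epoch the prediction $h$ is fixed, and the correctly predicted points are fed to a cover procedure for $h$. When the epoch ends, its pairs are *frozen*.

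Each frozen pair $(P,T)$ keeps its own $h$ and a set $F$ of exceptions, initially empty. A point is *implied* if it belongs to every concept that misses $T$ and contains $F$. When a later example has $x\in P$ and a label different from $h(x)$, add $x$ to $F$ unless it is implied. Optionally, *prune* $F$ by repeatedly deleting a point implied by the others. Pruning does not change the set of implied points. This is the closure algorithm, applied inside $P$.

The hypothesis at $x$ is given by the first applicable rule:

1. If $x$ is a stored mistake, return its label.
2. If $x$ lies in a frozen container, take the earliest such pair. Return $1-h(x)$ if $x$ is implied and $h(x)$ otherwise, using the $h$ of that pair.
3. Return the current prediction.

**Lemma 1**

*This learner is consistent. With pruning, every exception set has fewer than $M$ points.*

*Proof:* Let $(x,y)$ be a past example. Rule 1 is correct. If rule 3 applies, the example was predicted correctly in the current epoch.

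Suppose rule 2 applies. If $y=h(x)$, the target concept shows that $x$ is not implied. If $y\ne h(x)$, the example did not occur in the epoch of this pair. Nor did it occur earlier, since then $x$ would lie in an earlier container. So it occurred later, and $x$ has been implied ever since.

Finally, a pruned $F$ is the core of a crown whose concepts miss $T$. Safety gives $|F|<M$. ∎

The difficulty is that a union of many safe containers need not be safe. We shall form a container for every dyadic block of the history, as in the logarithmic method of [BS80]. Until it becomes safe, we also retain covers of the two halves of the block. We must show that few blocks are waiting at any time.

Each waiting block contains a crown that has not been ruled out, and we want to assemble a grid from many such crowns. But the learner has to prepare for this when a block ends, whereas the surviving crown is determined much later. The next two lemmas provide substitutes for the surviving crowns. All the substitutes come from one short description, which the learner can search for by halving.

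### 3.2 Two Consequences of the Absence of Grids

Put $\varepsilon=1/(24t^4)$ and $u=\lceil\varepsilon^{-2}\ln(2|\mathcal C|)\rceil$.

**Lemma 2**

*There is a family $\mathcal E$ of at most $n^u$ pairs $(V,Q)$, with $V\subseteq\mathcal C$ and $Q\subseteq X$, such that:*

- *(a) for each pair, no row has its concepts in $V$ and its core in $Q$;*
- *(b) for every distribution $Y$ on $X$, some pair satisfies $Y(Q)\ge7/8$ and $V\supseteq\{c:Y(c)\le\varepsilon\}$.*

We call these pairs *experts*.

*Proof:* We first assign a set $Q$ to every $V$. Consider only rows with concepts in $V$. If there are none, take $Q=X$.

Otherwise, for two independent samples $\rho,\rho'$ from any distribution on these rows, $W(\rho)$ meets the core of $\rho'$ with probability at least $t^{-2}$. If not, $t$ independent samples would violate (G) with positive probability. By the minimax theorem, there is a distribution $\lambda$ under which $W(\rho)$ meets the core of every fixed row with probability at least $t^{-2}$. Put

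$$Q=\{x:\Pr_{\rho\sim\lambda}[x\in W(\rho)]<t^{-3}\}.$$

Then (a) holds. For every $Y$,

$$Y(X\setminus Q)\le t^3\,\mathbb E_{\rho\sim\lambda}Y(W(\rho))\le t^4\max_{c\in V}Y(c).\tag{1}$$

For each sequence of $u$ points, let $V$ consist of the concepts containing at most a fraction $2\varepsilon$ of its entries, and put $(V,Q)$ into $\mathcal E$. Given $Y$, use (F4) to choose a sequence that approximates all $Y(c)$ within $\varepsilon$. Its $V$ includes every $c$ with $Y(c)\le\varepsilon$ and no $c$ with $Y(c)>3\varepsilon$. Now (1) gives (b). ∎

Let $E=(V,Q)$ be an expert and $\mathcal K$ a nonempty family of crowns of size at least $t$. Call a point $y$ *accessible* for $(E,\mathcal K)$ if $y\in Q$ and some crown in $\mathcal K$ has at least $2t^3$ concepts that belong to $V$ and miss $y$. Put

$$\delta=\Big(2t^2\tbinom{2t^3}{t}\Big)^{-1}.$$

**Lemma 3**

*There is a distribution $\pi(E,\mathcal K)$ on rows contained in crowns of $\mathcal K$ under which every accessible $y$ satisfies $\Pr[y\notin W(\rho)]\ge\delta$.*

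*Proof:* We may assume that there is an accessible point. By the minimax theorem, it suffices to find one good row for each distribution on the accessible points. For each such $y$, fix concepts $c_{y,1},\dots,c_{y,2t^3}$ of one crown as in the definition. Let $y,y'$ be independent samples.

For each index $p$ we have $\Pr[y'\notin c_{y,p}]\ge t^{-2}$. Otherwise, with positive probability, $t$ independent samples would satisfy $y_b\in c_{y_a,p}$ for all $a\ne b$. Since $y_a\notin c_{y_a,p}$, they would form a row forbidden by Lemma 2(a).

The number of indices $p$ with $y'\notin c_{y,p}$ therefore has mean at least $2t$, and it never exceeds $2t^3$. So it is at least $t$ with probability at least $1/(2t^2)$. Hence, for some fixed $y$ and some fixed $t$ indices, all the corresponding concepts miss $y'$ with probability at least $\delta$. These concepts and their core points form the required row. ∎

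### 3.3 Processing a Sequence of Blocks

Let $m=\lfloor\log|\mathcal C|\rfloor+1$ and $S=\lfloor u\log n\rfloor+1$, so that $2^m>|\mathcal C|$ and $2^S>|\mathcal E|$. Let $g$ be the least multiple of $2S$ with

$$g\ge\max\{256S^3/\delta,\ m/\varepsilon\}.\tag{2}$$

Then $\max\{4t^3,\log n\}\le g\le t^{O(t)}\log^6n$. Put

$$N_a=g^{t-a}\quad(0\le a<t),\qquad \Lambda=\lceil g^2\ln2n\rceil,\qquad \Gamma=(g^t\Lambda)^t,$$

$$K=\Gamma(g^t+t\Lambda),\qquad \eta=1/(6mKg^t).$$

The following procedure reads a sequence of points divided into consecutive blocks. Blocks are ordered by time. A finished block $v$ has a container $P_v$, a set $T_v$ of stored points, a certificate $Z_v$, and a set of *marks* in $P_v$. Of these, only $Z_v$ ever changes. A finished block is *open* until the procedure declares it *closed*. All choices below are made by fixed rules.

**Reading a block.** Say that a concept $c$ *touches* $v$ if it misses $T_v$ and contains a mark of $v$. Let $B_s$ be the set of concepts touching at least $s$ open blocks. Let $\mu$ be the average of the uniform distributions on the nonempty sets among $B_0,\dots,B_{m-1}$. These sets do not change while a block is read. Define

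$$\mu_T(x)=\mu\{c:c\cap T=\emptyset,\ x\in c\}.$$

Start with $T=\emptyset$, and add an arriving point $x$ to $T$ whenever $\mu_T(x)>\eta$. Each addition excludes concepts of total weight more than $\eta$, so $|T|\le1/\eta$. The *running container* $\{x:\mu_T(x)\le\eta\}$ only grows, and it contains all points of the block read so far.

When block $j$ ends, put $T_j=T$. By (F4), choose $\lceil\eta^{-2}\ln2n\rceil$ concepts whose empirical version of $\mu_T$ is within $\eta$ of $\mu_T$ at every point. Let $P_j$ be the set where this empirical value is at most $2\eta$. These concepts and $T_j$ give a short description of $P_j$, and

$$\{x:\mu_{T_j}(x)\le\eta\}\subseteq P_j\subseteq\{x:\mu_{T_j}(x)\le3\eta\}.\tag{3}$$

**Contexts.** The procedure maintains a tree of partial grids, called *contexts*. A context $\Pi$ is a sequence of rows, and the root is the empty sequence. A crown *fits* $\Pi$ if its core misses all concepts of these rows and its concepts miss all their cores.

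Each context has a set of open blocks as its *members*. The members of the root are all open blocks. The following data are kept separately for each $\Pi$.

- Each member $i$ has a list of $\Lambda$ rows that fit $\Pi$ and have their cores in $P_i$. Let $p_i(y)$ be the fraction of rows $\rho$ in this list with $y\notin W(\rho)$.
- Each list entry $\rho$ gives a child context $\Pi\rho$, initially without members. This child and its descendants are discarded when $i$ leaves $\Pi$.
- Each pair of members $i<j$ has a point $y_{ij}\in P_j$.

Suppose $\Pi$ has $a$ rows. Let $\mathcal K_i$ be the family of all crowns of size $N_a$ that fit $\Pi$ and have their core in $P_i$. An expert $E$ *links* members $i<j$ if $y_{ij}$ is accessible for $(E,\mathcal K_i)$. This relation does not change over time.

A set of members is *heavy* for $E$ if $E$ links at least $N_a^2/(32S^2)$ of its pairs. For a set $J$ of members, let $A_s(J)$ consist of the experts for which $J$ contains $s$ heavy sets, each entirely earlier than the next. In particular, $A_0(J)=\mathcal E$.

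**The update after block $j$.**

1. Put $Z_j=\emptyset$ and make $j$ a member of every existing context. Let $T^*$ be the union of the sets $T_v$ of all open blocks, including $j$.
2. A *witness* for a member $v$ of a context is a crown in $\mathcal K_v$ all of whose concepts miss $T^*\cup Z_v$. Whenever a member has no witness, remove it from that context and add $T^*$ to $Z_v$. A block removed from the root is closed and is removed from all contexts.
3. In every context in which $j$ remains, do the following.
   - For each earlier member $i$, choose $y_{ij}\in P_j$ minimizing $p_i$.
   - Let $J_j$ be the set of earlier members. Let $\nu_j$ be the average of the uniform distributions on the nonempty sets among $A_0(J_j),\dots,A_{S-1}(J_j)$.
   - Apply (F4) to the mixture of the distributions $\pi(E,\mathcal K_j)$, with $E\sim\nu_j$. By Lemma 3, this gives a list of $\Lambda$ rows for $j$ such that

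$$p_j(y)\ge\delta\,\nu_j\{E:y\text{ is accessible for }(E,\mathcal K_j)\}-1/g\qquad\text{for all }y.\tag{4}$$

The marks of $j$ are all the points $y_{ij}$ and all core points of the rows in its lists, over all contexts.

When $v$ is closed, the pair $(P_v,Z_v)$ is $g^t$-safe by construction.

### 3.4 Few Blocks Stay Open

**Lemma 4**

*After every update, a context with $a$ rows has fewer than $N_a$ members. In particular, fewer than $g^t$ blocks are open.*

*Proof:* By (G), no row fits a context with $t-1$ rows. Such a context has no members after an update, and hence no children.

Proceed by induction over the updates. An update adds at most one member to a context. So up to and including the present update, contexts with $a$ rows have had at most $N_a$ members. Consequently there have been at most $g^t$ open blocks and at most $\Gamma$ contexts at any time, and every block has at most $K$ marks.

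*Claim 1. Every concept touches fewer than $m$ open blocks.*

We show by induction on $s\le m$ that $|B_s|\le2^{-s}|\mathcal C|$ at all times so far. Let $c\in B_{s+1}$, and let $v$ be the latest open block it touches. Then $c$ belonged to $B_s$ while $v$ was being read.

By (3), the concepts touching $v$ have weight at most $3\eta K$ under the distribution $\mu$ of that time. They therefore make up at most a fraction $3\eta Km$ of the set $B_s$ of that time. Summing over the open blocks gives

$$|B_{s+1}|\le g^t\cdot3\eta Km\cdot2^{-s}|\mathcal C|=2^{-s-1}|\mathcal C|.$$

Thus $B_m$ is empty, which proves the claim.

Now fix a context $\Pi$ with $a\le t-2$ rows, and write $N=N_a\ge g^2$. Let $J$ be its set of members after the present update or an earlier one. For each $j\in J$, take a witness $\sigma_j$ from that update. Its concepts miss $T^*$, so Claim 1 gives:

$$\text{each concept of }\sigma_j\text{ contains marks of fewer than }m\text{ members of }J.\tag{5}$$

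*Claim 2. With the sum taken over pairs in $J$,*

$$\sum_{i<j}p_i(y_{ij})\le3N^2/g.$$

By the choice of $y_{ij}$, the value $p_i(y_{ij})$ is at most the average of $p_i$ over the core of $\sigma_j$. This equals the average, over the rows $\rho$ in the list of $i$, of the fraction of that core lying outside $W(\rho)$.

Let $b_{ij}$ be the fraction of the concepts of $\sigma_j$ that contain a mark of $i$. By (5), $\sum_i b_{ij}\le m$ for every $j$.

Fix $\rho$. Consider the core points $y$ of $\sigma_j$ such that $y\notin W(\rho)$ and the concept $c_y$ contains no mark of $i$. They form a crown that fits $\Pi\rho$, because the core points of $\rho$ are marks of $i$.

If this crown has size at least $N/g=N_{a+1}$, then $j$ is a member of $\Pi\rho$. Indeed, $j$ entered that context when block $j$ ended. Had it been removed for lack of a witness, the set $T^*\cup Z_j$ of that time would be contained in the present $Z_j$. The concepts of our crown miss this set, so $N_{a+1}$ of its points would have provided a witness then.

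The context $\Pi\rho$ has at most $N/g$ members. For every other $j>i$ in $J$, the fraction of the core of $\sigma_j$ outside $W(\rho)$ is therefore at most $1/g+b_{ij}$. Averaging over $\rho$ and summing gives

$$\sum_{i<j}p_i(y_{ij})\le N\cdot\frac Ng+\frac{N^2}g+Nm\le\frac{3N^2}g.$$

*Claim 3. The set $A_S(J)$ is empty.*

By (4), Claim 2 and (2),

$$\sum_{i<j}\nu_i\{E:E\text{ links }i,j\}\le\frac{4N^2}{g\delta}\le\frac{N^2}{64S^3}.\tag{6}$$

We show by induction on $s\le S$ that $|A_s(J)|\le2^{-s}|\mathcal E|$ after all updates so far. The bound for $s$ then also holds for each $A_s(J_i)$, since $J_i$ is a subset of the members after the update for block $i$.

Let $E\in A_{s+1}(J)$, and let $i$ lie in the last of its $s+1$ heavy sets. The preceding heavy sets are contained in $J_i$, so $E\in A_s(J_i)$. Count the linked pairs in the last heavy sets. By the definition of $\nu_i$ and by (6),

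$$\frac{N^2}{32S^2}\,|A_{s+1}(J)|\le\sum_{i<j}\big|\{E\in A_s(J_i):E\text{ links }i,j\}\big|\le S\,2^{-s}|\mathcal E|\cdot\frac{N^2}{64S^3}.$$

This is the bound for $s+1$. Since $2^S>|\mathcal E|$, the claim follows.

*Conclusion of the proof.* Suppose $|J|=N$. Divide $J$ into $2S$ consecutive groups of size $\ell=N/(2S)\ge g$. There are $S\ell(\ell-1)$ pairs $i<j$ that lie within a group. Let $Y$ be the distribution of $y_{ij}$ for a uniformly chosen such pair. Take an expert $E=(V,Q)$ for $Y$ from Lemma 2(b).

The point $y_{ij}$ is a mark of $j$. By (5), every concept $c$ of any of the chosen witnesses satisfies

$$Y(c)\le\frac{m(\ell-1)}{S\ell(\ell-1)}\le\frac mg\le\varepsilon,$$

and hence belongs to $V$.

Again by (5), for each $i$ there are at most $2m$ members $j$ such that more than half of the concepts of $\sigma_i$ contain $y_{ij}$. Among the pairs within groups, these account for a fraction of at most

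$$\frac{2mN}{S\ell(\ell-1)}=\frac{4m}{\ell-1}\le8\varepsilon\le\frac18.$$

At most another $1/8$ of the pairs have $y_{ij}\notin Q$. For every remaining pair, at least $N/2\ge2t^3$ concepts of $\sigma_i$ lie in $V$ and miss $y_{ij}$, so $E$ links the pair.

Thus $E$ links at least $3/4$ of the pairs within groups. In at least $S$ groups it links at least half of the pairs, which is at least $\ell^2/8=N^2/(32S^2)$ pairs. These groups are heavy, so $E\in A_S(J)$. This contradicts Claim 3. ∎

### 3.5 The Cover Procedure

*Proof of Theorem 3:* Let $H=\lfloor\log n\rfloor+1$. Each arriving point is either skipped or *accepted*, by a rule given below. For $0\le r\le H$, divide the accepted points into consecutive blocks of length $2^r$. These blocks form a binary tree.

On each level $r\ge1$, run a separate copy of the procedure of Section 3.3. A block $\{x\}$ of level $0$ has container $\{x\}$ and empty certificate, and is closed at once.

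Call a block *exposed* if it is closed and none of its ancestors is. Of the closed blocks, retain only the exposed ones. Call $x$ *covered* if it lies in the container of an exposed block and in the containers of all ancestors of that block. For an unfinished ancestor, use its running container. An arriving point is accepted exactly when it is not covered.

An accepted point becomes covered, through the highest closed block containing it. A covered point stays covered: containers only grow, and if ancestors of its exposed block are closed, the highest of them takes over. Hence no point is accepted twice. At most $n$ points are accepted, and the block of level $H$ never ends. The exposed blocks thus form a cover procedure with $M=g^t$.

The parent of an exposed block is open or unfinished. By Lemma 4, each level has at most $2g^t$ exposed blocks, at most $g^t$ open blocks and at most $\Gamma$ contexts. A block enters at most $\Gamma$ contexts and leaves each at most once, so its certificate has at most $\Gamma g^t/\eta$ points.

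Points and block positions take $O(\log n)$ bits, and concepts take $m$ bits. The distributions $\mu$ and $\nu_j$ are computed from the stored data when needed. All data therefore fit into $g^{O(t^2)}$ bits.

Apply Lemma 1 with pruning. There are at most $m$ epochs and fewer than $g^t$ exceptions per pair. The total memory is $g^{O(t^2)}=(t^t\log n)^{O(t^2)}$. ∎

The bound does not depend on the length of the history. This gives a consequence for the continual learning model of [CPP22]. There, $k$ distributions labelled by one concept are sampled one after another, and the memory carried between them is counted. With probability $1-\beta$, the final hypothesis must have error at most $\alpha$ on each distribution.

**Corollary**

*Under the assumptions of Theorem 3, the same number $s$ of bits suffices for continual learning, for all $k$, $\alpha$ and $\beta$.*

*Proof:* Feed $\lceil(s+\ln(k/\beta))/\alpha\rceil$ examples from each distribution to the learner. A fixed hypothesis with error above $\alpha$ on a distribution agrees with its examples with probability at most $e^{-s}\beta/k$. Take a union bound over the $2^s$ states and the $k$ distributions. ∎

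Conversely, Theorem 2 applies to that model with $k=3q/2$, $\alpha<1$ and $\beta\le1/3$, by taking each distribution to be a single example.

## 4 Operationally Incremental Learning

**Theorem 4**

*If $\mathcal C$ has Littlestone dimension $L<\infty$ and no grid of size $t\ge2$, it has a consistent operationally incremental learner whose number of cases is bounded in terms of $t$ and $L$ alone. This learner never looks back.*

*Proof:* Fix $h$ and view concepts as sets, as before. A *ladder* is a sequence of pairs $(c_i,x_i)$ such that, for $i\ne j$, we have $x_j\in c_i$ exactly when $i<j$. Reversals of such sequences also count as ladders.

In a ladder of length $2d$, the concepts of odd index and the points of even index give $d$ thresholds. Relabelling by $h$ preserves the Littlestone dimension. So by (F3), ladders are shorter than $2^{L+2}$.

We build a cover procedure that never deletes. It grows a tree with nodes $(U,T)$ and root $(X,\emptyset)$. At each node, choose a maximal sequence of rows $\rho_1,\dots,\rho_r$ whose cores lie in $U$, whose concepts miss $T$, and in which each core misses the concepts of all earlier rows. Put $P=U\setminus\bigcup_iW(\rho_i)$. By maximality, $(P,T)$ is $t$-safe.

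The length $r$ is bounded. Colour $i<j$ by a pair $(a,b)$ such that the $a$-th concept of $\rho_j$ contains the $b$-th core point of $\rho_i$, or by $0$ if there is no such pair. A homogeneous set of colour $0$ has fewer than $t$ elements by (G). Any other homogeneous set gives a ladder. Ramsey's theorem now bounds $r$.

An arriving point $x$ starts at the root and stops at a node whose container includes it. At any other node, take the first of the $rt$ chosen concepts $c$ that contains $x$, and pass $x$ to the child belonging to $c$. If this child does not yet exist, create it as $(U\cap c,\,T\cup\{x\})$. Its container then includes $x$. Along a branch, the concepts $c$ and the creating points form a ladder. So the tree has bounded size.

Apply Lemma 1 without pruning. Let $x_1,x_2,\dots$ be the exceptions of one pair. For each $j$, some concept $c_j$ misses $T$ and $x_j$ but contains all earlier exceptions. Following [LKFS22], colour $i<j$ according to whether $x_j\in c_i$. A homogeneous set is either a crown, of size less than $t$ by safety, or a ladder. So the exception sets are bounded as well.

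Altogether the state changes a bounded number of times. Append an example exactly when it changes the state. Replaying the list then recovers the state, and with it the hypothesis. ∎

The lower bound refines the argument about an ignored case in [Jan93].

**Theorem 5**

*If $\mathcal C$ has a grid of size $q$, or has $q^2+1$ thresholds, then every consistent operationally incremental learner stores at least $q-1$ cases on some history.*

*Proof:* In both situations there are points $x_{ij}$ and a labelling $h$ with the following property. For all $i,j\le q$, some concept agrees with $h$ on the rows before $i$ and at $x_{ij}$, and differs from $h$ at $x_{i1},\dots,x_{i,j-1}$. For a grid this is immediate. For thresholds, take $h=0$, cut the first $q^2$ points into consecutive rows, and number each row backwards.

Go through the rows in order. If the learner would append some example $(x_{ij},h(x_{ij}))$ of the current row, present it and move on. If this succeeds for every row, $q$ cases are stored.

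Otherwise there is a row $i$ all of whose examples would be ignored. For each $j$, continue the history with $(x_{ij},h(x_{ij}))$ and then with $x_{i1},\dots,x_{ir}$, labelled opposite to $h$, where $r<j$. We claim that all continuations with $j>r$ append exactly these last $r$ examples.

This is true for $r=0$. If it holds for $r$, these continuations share one list. Its hypothesis agrees with $h$ at $x_{i,r+1}$, by consistency with the continuation $j=r+1$. So every continuation with $j>r+1$ must append its next example. Taking $r=q-1$ proves the theorem. ∎

*Proof of Theorem 1:* Case 1 follows from Theorem 4, since a bounded list of examples takes $O(\log n)$ bits. Case 2 follows from Theorem 3, (F3) and Theorem 5. Case 3 follows from Theorems 2 and 5. ∎

## 5 Conclusions

For a fixed binary class, consistent incremental learning has no intermediate memory requirement between $(\log n)^{O(1)}$ and order $\sqrt n$. One pattern decides which side a class is on, and containment decision lists with two nodes already exhibit it. Among the classes that avoid the pattern, the two types of incremental learning are exponentially far apart exactly when the Littlestone dimension is infinite.

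Theorem 3 is a statement about memory, and its learner is not claimed to run efficiently. Its exponent also grows with the size $t$ of the excluded grid. It remains open whether memory polynomial in both $t$ and $\log n$ always suffices. A positive answer would extend the characterization to families of classes whose grids grow slowly with the domain.

## References

[ALMM19] Noga Alon, Roi Livni, Maryanthe Malliaris, and Shay Moran. Private PAC learning implies finite Littlestone dimension. In *Proc. 51st ACM Symposium on Theory of Computing*, 2019.

[BS80] Jon L. Bentley and James B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1:301–358, 1980.

[CPP22] Xi Chen, Christos Papadimitriou, and Binghui Peng. Memory bounds for continual learning. In *Proc. 63rd IEEE Symposium on Foundations of Computer Science*, 2022. arXiv:2204.10830.

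[GLM20] Alon Gonen, Shachar Lovett, and Michal Moshkovitz. Towards a combinatorial characterization of bounded memory learning. arXiv:2002.03123, 2020.

[Han24] Steve Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. In *Proc. 37th Conference on Learning Theory*, PMLR 247:2308–2359, 2024.

[HSW90] David Helmbold, Robert Sloan, and Manfred K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5:165–196, 1990.

[Jan93] Klaus P. Jantke. Types of incremental learning. In *AAAI Spring Symposium on Training Issues in Incremental Learning*, 1993.

[JB81] Klaus P. Jantke and Hans-Rainer Beick. Combining postulates of naturalness in inductive inference. *EIK*, 17(8/9):465–484, 1981.

[KHD20] Jeremias Knoblauch, Hisham Husain, and Tom Diethe. Optimal continual learning has perfect memory and is NP-hard. In *Proc. 37th International Conference on Machine Learning*, 2020. arXiv:2006.05188.

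[Lit88] Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[LKFS22] Gene Li, Pritish Kamath, Dylan J. Foster, and Nathan Srebro. Understanding the eluder dimension. In *Advances in Neural Information Processing Systems 35*, 2022.

[Sau72] Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.
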